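\documentclass[12pt]{article}

\usepackage[colorlinks, linkcolor=blue, citecolor=blue]{hyperref}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[small,bf]{caption}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Or}{\mathrm{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{The minimal moment order under tomographic projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
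\maketitle

\begin{abstract}
Let $f:\R^n\to\R$ be observed through its $m$-dimensional tomographic projections at unknown, uniformly distributed orientations. For all $n>m\ge1$, we find how many moments of the projections are needed to recover a generic $f$ at high finite resolution. The answer depends on the dimension $D(d,m)$ of the set of Gram matrices of $d$ vectors in $\R^m$. If $D(d,m)>n$, the moments of order at most $d$ determine $f$ uniquely up to an orthogonal transformation. If $D(d,m)<n$, they do not determine it even locally. This gives the minimal order exactly, unless $n$ is a value of $D(\cdot,m)$, in which case it gives the order to within one. In the Hermite and Zernike models, the order is exactly $n+1$ for projections onto lines, about $n/2$ for projections onto planes, and about $\sqrt{2n}$ without projection. As a consequence, for $d>m$ and $d\ge3$, the first $d$ projected moments generically determine the full $d$-th order moment, up to reflection, when $n<D(d,m)$, and fail to do so when $n>D(d,m)$. The uniqueness statement extends to generic compactly supported objects with no bandlimit.
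\end{abstract}

\section{Introduction}

In tomography with unknown views, an object $f:\R^n\to\R$ is to be estimated from independent copies of
\begin{align}
    Y=P(R\cdot f)+\xi. \label{eq:model}
\end{align}
Here $R$ is an unobserved Haar-uniform element of $\SO(n)$, the operator $P$ integrates out the last $n-m$ coordinates, and $\xi$ is Gaussian noise of variance $\sigma^2$. The case $(n,m)=(3,2)$ is the standard model of cryo-electron microscopy (cryo-EM)~\cite{kam,bandeira}, and $(n,m)=(2,1)$ is planar tomography at unknown angles~\cite{basu}. The law of $Y$ does not change if $f$ is rotated or reflected, so the target is the $\Or(n)$-orbit of $f$. In a fixed finite-dimensional model, the number of observations needed as $\sigma\to\infty$ scales like $\sigma^{2d}$, where $d$ is the least order such that the first $d$ moments identify the orbit~\cite{abbe,bandeira}. This \emph{minimal moment order} is therefore the basic statistical parameter of~\eqref{eq:model}.

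Balanov, Bendory and Edidin~\cite{bbe} compared~\eqref{eq:model} with the unprojected model $Y=R\cdot f+\xi$ for arbitrary $n$ and $m$. They showed that the two models have equivalent $d$-th order moments when $d\le m$. They asked whether the minimal order of the unprojected model remains sufficient after projection, and which information survives when $d>m$. Since two moments are not enough for generic objects, the second question already arises for every projection onto a line or a plane.

The available results all point to order three. For cryo-EM, three moments determine a generic orbit locally~\cite{fan}, as conjectured in~\cite{bandeira}. They determine it globally if the number of radial shells carrying the harmonic degree $\ell$ drops by at least three from $\ell$ to $\ell+2$~\cite{provable}; that paper also discusses an earlier guarantee under a full-rank condition. Order three suffices in projected multi-reference alignment~\cite{pmra}. It also suffices in the unprojected model for every $n$, provided that a bandlimit $L$ is accompanied by about $L^{n-3}$ shells~\cite{bekk}. At the other extreme, all orthogonal orbits of polynomials are separated by moments whose order is allowed to grow with the degree~\cite{assaad}. To our knowledge, the minimal order as a function of $n$ and $m$ has not been determined.

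In this work we determine it, in models whose radial and angular resolutions grow in proportion. These include the Hermite and Zernike expansions, and spherical shells whose bandlimit is proportional to their radius. Let
\begin{align}
    D(d,m)\triangleq\begin{cases}\binom{d+1}{2}, & d\le m,\\[2pt] md-\binom m2, & d\ge m,\end{cases} \label{eq:D}
\end{align}
be the dimension of the set of Gram matrices of $d$ vectors in $\R^m$. Theorem~\ref{thm:main} states that, at all sufficiently high resolutions, the first $d$ moments determine a generic orbit uniquely if $D(d,m)>n$, and do not determine it even locally if $D(d,m)<n$. The first order with $D(d,m)>n$ is
\begin{align}
    d_+(n,m)=\begin{cases}\big\lfloor \frac nm+\frac{m+1}{2}\big\rfloor, & \binom{m+1}2\le n,\\[4pt] \big\lfloor\frac{1+\sqrt{8n+1}}{2}\big\rfloor, & \binom{m+1}2> n.\end{cases} \label{eq:dplus}
\end{align}
Thus the minimal order is $d_+$, except that it may be $d_+-1$ in the \emph{critical case} $n=D(d_+-1,m)$. Theorem~\ref{thm:critical} shows that the critical case depends on the density of the radial sampling, and settles it in the Hermite and Zernike models when $m=1$ or $n\le6$; see Table~\ref{tab:order}.

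\begin{table}[t]
\centering
\begin{tabular}{l ccccccccc}
\toprule
 & $n=2$ & $3$ & $4$ & $5$ & $6$ & $7$ & $8$ & $9$ & $10$\\
\midrule
$m=1$ & 3 & 4 & 5 & 6 & 7 & 8 & 9 & 10 & 11\\
$m=2$ & & 3 & 3 & 4 & 4 & $5^*$ & 5 & $6^*$ & 6\\
$m=3$ & & & 3 & 3 & 4 & 4 & 4 & $5^*$ & 5\\
$4\le m<n$ & & & & 3 & 4 & 4 & 4 & 4 & $5^*$\\
\bottomrule
\end{tabular}
\caption{\textbf{The minimal moment order} in the Hermite and Zernike models at high resolution. An asterisk marks a critical case that we leave open, in which the order is the displayed number or one less.}
\label{tab:order}
\end{table}

Order three is therefore a low-dimensional phenomenon: in the Hermite and Zernike models it is sufficient for exactly six pairs $(n,m)$. Recovering a 3D volume from 1D projections already requires four moments. For large $n$, projection onto a subspace of fixed dimension $m$ raises the order from about $\sqrt{2n}$ to about $n/m$. We also decide, outside the critical case, when the moment equivalence of~\cite{bbe} holds generically for $d>m$ (Corollary~\ref{cor:lifting}), and we remove the bandlimit from the uniqueness statement (Corollary~\ref{cor:compact}). For the unprojected third moment with $n\ge5$, we reduce the number of shells from $L^{n-3}$ to $L^{(n-4)/2}\log L$, which is optimal up to the logarithm (Corollary~\ref{cor:shells}).

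The intuition is a comparison of numbers of variables. The object is a function of $n$ variables, whereas its $d$-th projected moment is a function of a Gram matrix, and so of $D(d,m)$ variables. The difficulty is to show that a single spare variable forces global uniqueness. We use frequency marching~\cite{barnett,bandeira,liu,bekk,provable}, in which each component of the object is found from the preceding ones by solving a linear system. We first prove that these systems have full rank at all high frequencies. At low frequencies they can be underdetermined, so the march has no starting point. We then show that the high frequencies themselves eliminate every false choice of the low ones. This last step is in the spirit of the theorem that vertex-redundant rigidity of a graph implies global rigidity~\cite{tanigawa}; see also~\cite{cruickshank} for multilinear measurements.

\section{Preliminaries}

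\paragraph{Notation.}
Throughout, $1\le m<n$. We write $\cS_k$ for the real homogeneous polynomials of degree $k$ on $\R^n$, and $\cH_k\subseteq\cS_k$ for the harmonic ones. The space $\cH_k$ is an irreducible representation of $\Or(n)$ of dimension $O((k+1)^{n-2})$. The equivariant projection $\pi_k:\cS_k\to\cH_k$ has kernel $|x|^2\cS_{k-2}$. The symbol $\int u$ denotes the average of $u$ over the unit sphere, and $\langle u,v\rangle=\int uv$. As spaces of functions on the sphere, $\cS_{k-2}\subset\cS_k=\cH_k\oplus\cH_{k-2}\oplus\cdots$. A property holds \emph{generically} if it holds outside a proper algebraic subset. The positive constants $c$ and $C$ may change from line to line, and never depend on the resolution.

\subsection{Tomographic observation model}

Let $(R\cdot f)(x)=f(R^{-1}x)$, and let $\iota(\eta)=(\eta,0)$ embed $\R^m$ in $\R^n$. The Fourier slice theorem states that the Fourier transform of $P(R\cdot f)$ is $\eta\mapsto\widehat f(R^{-1}\iota(\eta))$. Known Gaussian noise can be removed from population moments, so we set $\xi=0$. Following~\cite{bbe}, the full and projected moments are
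\begin{align}
    M^{(d)}_{f,\mathrm{full}}(\omega_1,\dots,\omega_d)\triangleq\E_R\prod_{i=1}^d\widehat f(R^{-1}\omega_i),
    \qquad
    M^{(d)}_{f,\mathrm{proj}}(\eta_1,\dots,\eta_d)\triangleq\E_R\prod_{i=1}^d\widehat f(R^{-1}\iota(\eta_i)).
\end{align}

\begin{thm}[{\cite[Theorem 3.1]{bbe}}]
\label{thm:bbe}
If $\omega_1,\dots,\omega_d$ lie in an $m$-dimensional subspace, then $\omega_i=Q\iota(\eta_i)$ for some $Q\in\SO(n)$ and $\eta_i\in\R^m$, and $M^{(d)}_{f,\mathrm{full}}(\omega_1,\dots,\omega_d)=M^{(d)}_{f,\mathrm{proj}}(\eta_1,\dots,\eta_d)$. In particular, the two moments determine each other when $d\le m$.
\end{thm}

The identity only expresses the invariance of Haar measure. It remains valid when the $d$ copies of $\widehat f$ are replaced by $d$ different continuous functions.

\subsection{Finite-resolution models}

It is convenient to treat several discretizations at once.

\begin{definition}[Graded models]
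A \emph{profile} is a sequence of nonnegative integers $(k_j)_{j\ge0}$ with $k_j\equiv j\pmod 2$ and $k_j\to\infty$. It is \emph{linear, with slope $\lambda$,} if $k_j/j\to\lambda\in(0,\infty)$. The model at resolution $J$ is
\begin{align}
    V_J\triangleq\cS_{k_0}\oplus\cS_{k_1}\oplus\dots\oplus\cS_{k_J}.
\end{align}
The projection of $p=(p_0,\dots,p_J)\in V_J$ at the orientation $R$ is the tuple of polynomials $\eta\mapsto p_j(R^{-1}\iota(\eta))$ on $\R^m$.
\end{definition}

In the \emph{polynomial models}, $f=wQ$ with $Q$ a polynomial of degree at most $J$. The weight $w$ is $e^{-|x|^2/2}$ in the Hermite model and the indicator of the unit ball in the Zernike model. In the \emph{shell model}, one retains only the restrictions of $\widehat f$ and $\widehat Y$ to $N$ concentric spheres. On sphere number $r\in\{0,\dots,N-1\}$, the function $\widehat f$ is a combination of spherical harmonics of degree at most $L_r\ge1$. For an object of bounded support, the natural bandlimit of a sphere is proportional to its radius~\cite{barnett}, so that $L_r\sim2\lambda r$ for equispaced radii.

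\begin{lem}
\label{lem:models}
Up to invertible linear changes of the object and of the observation, the polynomial models are graded models with $k_j=j$. The shell model is a graded model with $J=2N-1$ and $\{k_{2r},k_{2r+1}\}=\{L_r-1,L_r\}$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:models}]
In a polynomial model, set
\begin{align}
    p_k(\omega)\triangleq\int_{\R^n}f(x)\,(\omega\cdot x)^k\,dx. \label{eq:geometric}
\end{align}
The map $f\mapsto(p_0,\dots,p_J)$ is equivariant. It is bijective because $w$ defines a positive definite inner product on polynomials. Integrating monomials shows that $Y=w'Q'$ with $\deg Q'\le J$, where $w'(u)$ is $e^{-|u|^2/2}$ or $(1-|u|^2)_+^{(n-m)/2}$, respectively. Hence $Y$ is linearly equivalent to the tuple of functions $\int_{\R^m}Y(u)(\eta\cdot u)^k\,du=p_k(R^{-1}\iota(\eta))$, $k\le J$.

In the shell model, the real part of $\widehat f$ is even and its imaginary part is odd. On sphere number $r$, rescaled to radius one, these two parts are the restrictions of unique homogeneous polynomials of degrees $L_r-1$ and $L_r$, in some order. By the Fourier slice theorem, the even and odd parts of $\widehat Y$ are their slices.
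\end{proof}

\subsection{Moments of the components}

For homogeneous polynomials $u_1,\dots,u_t$, define the polynomial
\begin{align}
    T(u_1,\dots,u_t)(\eta_1,\dots,\eta_t)\triangleq\E_R\prod_{i=1}^tu_i(R^{-1}\iota(\eta_i)),\qquad \eta_i\in\R^m.
\end{align}
The projected moments of order at most $d$ form the polynomial map
\begin{align}
    \Phi_J(p)\triangleq\big(T(p_{j_1},\dots,p_{j_t})\big)_{t\le d,\ j_1,\dots,j_t\le J},\qquad p\in V_J.
\end{align}
We say that they \emph{determine a generic orbit} if, for generic $p\in V_J$, every $q\in V_J$ with $\Phi_J(q)=\Phi_J(p)$ lies in $\Or(n)\cdot p$. No genericity is assumed of $q$.

Since $m<n$, the map $R^{-1}\iota$ is a uniformly distributed isometric embedding of $\R^m$ in $\R^n$. Hence $T$ is invariant under the simultaneous action of $\Or(n)$ on the $u_i$, and under that of $\Or(m)$ on the $\eta_i$. Moreover,
\begin{align}
    T(u_1,\dots,u_t)(\eta,\dots,\eta)&=\int u_1\cdots u_t\qquad\text{if }|\eta|=1, \label{eq:diagonal}\\
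    T(u_1,\dots,|x|^2u_i,\dots,u_t)&=|\eta_i|^2\,T(u_1,\dots,u_t). \label{eq:padding}
\end{align}
The linear system for a new component of degree $k$, given $p\in V_J$, is described by the map
\begin{align}
    A_k(p):\ h\in\cS_k\ \longmapsto\ \big(T(h,p_{j_1},\dots,p_{j_{d-1}})\big)_{j_1,\dots,j_{d-1}\le J}.
\end{align}
Finally, $\nu_k(V_J)$ denotes the smaller of the numbers of even and of odd indices $j\le J$ with $k_j\ge3k/4$.

\section{Main results}

We state the main theorem, reduce it to three propositions, and derive its consequences. The propositions are proved in Sections~\ref{sec:count}--\ref{sec:global}. We abbreviate $D=D(d,m)$.

\subsection{The minimal moment order}

\begin{thm}[Orbit recovery from projected moments]
\label{thm:main}
Fix $n$, $m$, $d$ and a linear profile. For all sufficiently large $J$, the following statements hold.
\begin{enumerate}
    \item If $D>n$, the projected moments of order at most $d$ determine a generic orbit in $V_J$.
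    \item If $D<n$, a generic $p\in V_J$ lies on a submanifold of dimension at least $cJ^n$ on which these moments are constant. In particular, they do not determine its orbit even locally.
    \item If $d\ge3$, the generic rank of the Jacobian of $\Phi_J$ lies between $cJ^{\min\{n,D\}}$ and $CJ^{\min\{n,D\}}$. The same is true for the moment of order $d$ alone.
\end{enumerate}
\end{thm}

Part~(3) counts the degrees of freedom of the object that are visible at order $d$. The proof rests on the next three statements.

\begin{prop}[Number of moments]
\label{prop:count}
Let $K=\max_{j\le J}k_j$. The map $\Phi_J$ takes values in a linear space of dimension at most $C(J+1)^d(K+1)^{D-d}$, where $C$ depends only on $m$ and $d$.
\end{prop}

\begin{prop}[Linear recovery]
\label{prop:linear}
Let $d\ge3$, and set
\begin{align}
    \tau\triangleq\frac{\max\{1,\ n-1-(D-d)\}}{d-1}.
\end{align}
\begin{enumerate}
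    \item There are constants $C_0$ and $k_*$, depending only on $n,m,d$, such that $A_k(p)$ is injective for generic $p\in V_J$ whenever $k\ge k_*$ and $\nu_k(V_J)\ge C_0k^\tau\log k$.
    \item For every $\delta>0$ there is $c>0$ such that, if $k$ is large and $\nu_k(V_J)\ge\delta k$, then $\rank A_k(p)\ge ck^{\min\{n,D\}-1}$ for generic $p\in V_J$.
\end{enumerate}
\end{prop}

\begin{prop}[Global uniqueness]
\label{prop:global}
Let $d\ge3$ and fix any profile. Suppose that, for every large $j$, the map $A_{k_j}(p)$ is injective for generic $p\in V_{j-1}$. Then, for every large $J$, the projected moments of order at most $d$ determine a generic orbit in $V_J$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a profile of slope $\lambda$ we have $K\sim\lambda J$ and $\dim V_J\sim\lambda^{n-1}J^n/n!$. If $j$ is large, every index $i\in[4j/5,j)$ satisfies $k_i\ge3k_j/4$, so $\nu_{k_j}(V_{j-1})\ge\delta k_j$ for some $\delta>0$.

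Suppose that $D>n$. Then $d\ge3$, because $D(2,m)\le m+1\le n$. It follows that $\tau\le(d-2)/(d-1)<1$, and Propositions~\ref{prop:linear}(1) and~\ref{prop:global} give part~(1).

By Proposition~\ref{prop:count}, the rank of the Jacobian is $O(J^D)$, and it is at most $\dim V_J$. This is the upper bound in part~(3). Part~(2) follows from the constant rank theorem, applied on the Zariski-open set where the rank is maximal.

For the lower bound, consider the moments $A_{k_j}(p_0,\dots,p_{j-1})\,p_j$ for $j\le J$, all of which have order $d$. Their Jacobian is block triangular, with diagonal blocks $A_{k_j}(p_0,\dots,p_{j-1})$. Its rank is at least the sum of the ranks of these blocks, which is at least $cJ^{\min\{n,D\}}$ by Proposition~\ref{prop:linear}(2).
\end{proof}

Since $D(d,m)$ is strictly increasing in $d$, at most one order is left undecided for each pair $(n,m)$.

\begin{thm}[The critical case]
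\label{thm:critical}
Suppose that $D(d,m)=n$. For large $J$, the projected moments of order at most $d$
\begin{enumerate}
    \item do not determine a generic orbit in the polynomial models, if $m=1$ or $n\le6$;
    \item do not determine a generic orbit for a linear profile of slope at least $\lambda_0(n,m)$;
    \item determine a generic orbit if $d\ge3$ and $k_j\sim\lambda j/\log j$ with $0<\lambda\le\lambda_1(n,m)$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
In part~(3) we have $\tau=1$, $k_j\log k_j\sim\lambda j$ and $\nu_{k_j}(V_{j-1})\ge j/11$ for large $j$. Propositions~\ref{prop:linear} and~\ref{prop:global} apply when $\lambda$ is small.

For the other parts it suffices, as above, to show that $\Phi_J$ takes values in a space of dimension at most $(1-c)\dim V_J$. In part~(2), we compare $C\lambda^{n-d}J^n$ with $\lambda^{n-1}J^n/n!$ and use $d\ge2$. In part~(1), $\dim V_J\sim J^n/n!$, and the moments of order less than $d$ contribute $O(J^{n-1})$ dimensions. The $d$-th moment is symmetric in its $d$ factors. There are four cases.

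If $m=1$, then $d=n$. Each multiset of $n$ degrees contributes one number, which vanishes if the sum of the degrees is odd. The count is $(1+o(1))J^n/(2\,n!)$.

In the other cases $T$ is a combination of monomials $\prod_{i\le j}(\eta_i\cdot\eta_j)^{\alpha_{ij}}$, of degree at most $J$ in each $\eta_i$. If $(n,m,d)=(3,2,2)$, there are $(1+o(1))J^3/12$ such monomials, and $1/12<1/3!$.

If $(n,d)=(6,3)$ and $m\ge3$, a monomial is determined by the three pairs $(\alpha_{ii},\ell_i)$, where $\ell_i$ is the sum of the off-diagonal exponents involving $i$. They satisfy $2\alpha_{ii}+\ell_i\le J$, and $\sum_i\ell_i$ is even. Up to permutation, there are at most $(1+o(1))\frac16\cdot\frac12(J^2/4)^3$ choices, and $1/768<1/6!$.

If $(n,m,d)=(5,2,3)$, we use instead the monomials $z^a\bar z^b$ on $\R^2=\mathbb C$ with $a+b\le J$. The weight $w=a-b$ occurs $\mu(w)=(J-|w|)/2+O(1)$ times. By the Cauchy--Schwarz inequality, the number of ordered triples of total weight zero is at most $(\sum\mu)(\sum\mu^2)=(1+o(1))J^5/12$. Symmetric $\Or(2)$-invariant tensors correspond to the orbits of these triples under permutation and conjugation. This group has order $12$, and each nontrivial element fixes $O(J^4)$ triples. The count is at most $(1+o(1))J^5/144$, and $1/144<1/5!$.
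\end{proof}

Together the two theorems give Table~\ref{tab:order}. For $n\ge4$ we have $d_+(n,n-1)\le n-1$, so by Theorem~\ref{thm:bbe} the case $m=n-1$ also gives the minimal order for recovering the $\Or(n)$-orbit without projection.

\subsection{Consequences for tomographic orbit recovery}

The first corollary describes what becomes of Theorem~\ref{thm:bbe} when $d>m$.

\begin{corollary}[Moment equivalence for $d>m$]
\label{cor:lifting}
Let $d>m$ and $d\ge3$. Fix a linear profile, let $J$ be large, and let $p\in V_J$ be generic.
\begin{enumerate}
    \item If $n<D(d,m)$, the projected moments of order at most $d$ determine the full $d$-th order moment up to a reflection, and determine it exactly if $d<n$.
    \item If $n>D(d,m)$, they do not determine it, even locally. Neither do the projected moments of order at most $d'$, for any $d'$ with $D(d',m)<\min\{n,\binom{d+1}2\}$.
\end{enumerate}
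\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:lifting}]
Part~(1) follows from Theorem~\ref{thm:main}(1). If $d<n$, any $d$ frequencies are fixed by some reflection, so the full moment is $\Or(n)$-invariant.

For part~(2), note that $D(d,m)<\binom{d+1}2$, so it suffices to prove the second assertion. The full moment restricts to the projected moment with $m=n-1$, and $\min\{n,D(d,n-1)\}=\min\{n,\binom{d+1}2\}$. By Theorem~\ref{thm:main}(3), the Jacobian of the full moment has generic rank at least $cJ^{\min\{n,\binom{d+1}2\}}$. The projected moments of order at most $d'$ have rank $O(J^{D(d',m)})$, which is smaller. Their fiber through $p$ is thus a manifold along which the full moment has nonzero derivative.
\end{proof}

\begin{corollary}[Objects with no bandlimit]
\label{cor:compact}
Suppose that $D>n$, and let $\mathbb B\subset\R^n$ be the unit ball. There is a dense $G_\delta$ set $\mathcal G\subset L^2(\mathbb B)$, of full measure for every Gaussian measure with full support, with the following property. If $f\in\mathcal G$, and $\tilde f$ is any compactly supported integrable function with $M^{(t)}_{\tilde f,\mathrm{proj}}=M^{(t)}_{f,\mathrm{proj}}$ for all $t\le d$, then $\tilde f\in\Or(n)\cdot f$.
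\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:compact}]
Take $k_j=j$, and define $p_k$ and $\tilde p_k$ by~\eqref{eq:geometric}. For each large $J$, the map $f\mapsto(p_0,\dots,p_J)$ is a continuous linear surjection onto $V_J$. The preimage of the generic set in Theorem~\ref{thm:main}(1) is therefore open, dense and of full measure. Let $\mathcal G$ be the intersection of these preimages.

Since $\widehat f=\sum_k(-\mathrm i)^kp_k/k!$, the Taylor expansion of $M^{(t)}_{f,\mathrm{proj}}$ yields every $T(p_{j_1},\dots,p_{j_t})$, and likewise for $\tilde f$. Hence the compact sets $\{g\in\Or(n):\tilde p_k=g\cdot p_k\text{ for all }k\le J\}$ are nonempty. They are nested, so they share a point $g$. The entire functions $\widehat{\tilde f}$ and $\widehat{g\cdot f}$ then have the same Taylor series.
\end{proof}

For $(n,m,d)=(3,2,3)$, this says that three cryo-EM moments determine a generic molecule with no discretization at all. The next corollary concerns the model of~\cite{bekk}, in which all shells have the same bandlimit.

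\begin{corollary}[Number of shells]
\label{cor:shells}
Let $3\le d\le m$ and $n\ge\binom d2+2$, so that $\tau=(n-1-\binom d2)/(d-1)$. Consider $N$ shells with a common large bandlimit $L$. The moments of order at most $d$, full or projected, determine a generic orbit if $N\ge CL^\tau\log L$, and do not if $N\le cL^\tau$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:shells}]
The model has dimension at least $cNL^{n-1}$, and Proposition~\ref{prop:count} bounds the number of moments by $CN^dL^{\binom d2}$. This gives the negative statement.

For the positive one, Theorem~\ref{thm:bbe} provides the full moments. Truncation in harmonic degree commutes with rotations, so we also know all joint moments of the shells and their truncations. Let $b(k)=\lfloor C_1k^\tau\log k\rfloor$ and $L_r=\min\{k\ge2:b(k)>r\}$. The number of shells with $\lceil3k/4\rceil<L_r<k$ is $b(k-1)-b(\lceil 3k/4\rceil)$. If $C_1$ is large, this exceeds $C_0k^\tau\log k$ for all large $k$. Propositions~\ref{prop:linear}(1) and~\ref{prop:global} therefore apply to the profile defined by $(L_r)$.

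Now let $N\ge b(L)$, and truncate shell number $r$ at degree $L_r\le L$ for each $r<b(L)$. This is a linear surjection onto a space $V_J$ of that profile. For a generic object, the orbit of its image $p$ is determined, and $A_L(p)$ and $A_{L-1}(p)$ are injective. Once a representative $p$ is fixed, these two maps determine the even and odd parts of every untruncated shell.
\end{proof}

\begin{remark}
For $d=3$ and $n\ge5$, the exponent is $\tau=(n-4)/2$, whereas~\cite[Theorem 2.1]{bekk} requires about $L^{n-3}$ shells. In particular, a number of shells independent of $L$, which is asked for in~\cite[Remark 2.3]{bekk}, cannot suffice when $n\ge5$.
\end{remark}

\subsection{Counting the projected moments}
\label{sec:count}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Fix $t\le d$ and $j_1,\dots,j_t$. Being $\Or(m)$-invariant, $T(p_{j_1},\dots,p_{j_t})$ is a polynomial of degree at most $tK/2$ in the Gram matrix of $\eta_1,\dots,\eta_t$. It is homogeneous in each $\eta_i$, so it is determined by its values on unit vectors. The Gram matrices of $t$ unit vectors in $\R^m$ lie in an algebraic set of dimension $D(t,m)-t$. By the Hilbert polynomial of this set, the possible restrictions span a space of dimension $O((K+1)^{D(t,m)-t})$. There are $(J+1)^t$ choices of indices, and $D(t,m)-t$ is nondecreasing in $t$.
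\end{proof}

\subsection{Linear recovery of a component}
\label{sec:linear}

Set $e=d-1\ge2$. To prove Proposition~\ref{prop:linear}, we construct a small family of polynomials whose joint moments with $h$ determine $h$. The first step identifies the test functions that survive projection.

Let $u=(u_1,\dots,u_e)$ be homogeneous polynomials whose degrees sum to $\deg u$. For an array $\alpha=(\alpha_{ij})_{1\le i\le j\le e}$ of nonnegative integers with sum $|\alpha|$, define the contraction
\begin{align}
    C_\alpha(u)(x)\triangleq\Big[\prod_{i\le j}(\nabla_{x_i}\cdot\nabla_{x_j})^{\alpha_{ij}}\ u_1(x_1)\cdots u_e(x_e)\Big]_{x_1=\dots=x_e=x}.
\end{align}
It is homogeneous of degree $\deg u-2|\alpha|$. For $\zeta=(\zeta_1,\dots,\zeta_e)\in(\R^{m-1})^e$, put $\Gamma_{ij}=\zeta_i\cdot\zeta_j$ and
\begin{align}
    F_\ell(u;\zeta)\triangleq\sum_{2|\alpha|=\deg u-\ell}c_\alpha\,\Gamma^\alpha\,C_\alpha(u)\ \in\cS_\ell,
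    \qquad c_\alpha\triangleq\frac{2^{-\sum_i\alpha_{ii}}}{\prod_{i\le j}\alpha_{ij}!}. \label{eq:F}
\end{align}
For a finite family $\cU$ of homogeneous polynomials, let $\cC_\ell(\cU)$ be the span of all $F_\ell(u;\zeta)$ with $u\in\cU^e$. This construction commutes with the action of $\Or(n)$.

\begin{lem}
\label{lem:wick}
If $h\in\cS_k$ and $T(h,u_1,\dots,u_e)=0$ for all $u\in\cU^e$, then $h$ is orthogonal to $\cC_\ell(\cU)$ for every $\ell$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:wick}]
Let $[x\mid Z]$ be a standard Gaussian $n\times m$ matrix with first column $x$. The vectors $x$ and $x+Z\zeta_i$ lie in an $m$-dimensional subspace, and their joint law is rotation invariant. Averaging first over a common rotation, as in Theorem~\ref{thm:bbe}, we obtain
\begin{align}
    \E\Big[h(x)\prod_{i=1}^eu_i(x+Z\zeta_i)\Big]=0.
\end{align}
The vector $(Z\zeta_1,\dots,Z\zeta_e)$ has covariance $\Gamma\otimes I_n$. By Wick's formula, averaging over $Z$ applies the operator $\exp(\frac12\sum_{i,j}\Gamma_{ij}\nabla_{x_i}\cdot\nabla_{x_j})$, so the product averages to $\sum_\ell F_\ell(u;\zeta)(x)$. The terms have different degrees $\deg u-\ell$ in $\zeta$. Hence $\E[h(x)F_\ell(u;\zeta)(x)]=0$ for each $\ell$. By homogeneity, this expectation is a positive multiple of $\langle h,F_\ell(u;\zeta)\rangle$.
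\end{proof}

The next lemma is where the number $D$ enters. Of the $n$ coordinates, one is eliminated by the equation of the sphere, and up to $D-d$ are controlled by contractions. The remaining ones are controlled by the choice of the $u_i$, through the classical digit construction of thin additive bases.

\begin{lem}
\label{lem:family}
Let $2\le n'\le n$ and $s=\max\{1,n'-1-(D-d)\}$. For every large $k$, there is a family $\cU$ of at most $Ck^{s/e}$ monomials, each of degree at most $3k/4$, such that
\begin{align}
    \dim\pi_\ell\,\cC_\ell(\cU)\ge c\,(\ell+1)^{n'-2}\qquad\text{for all }0\le\ell\le k.
\end{align}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
\emph{Step 1: isolating contractions.} Let $r=\min\{m-1,e\}$, and consider the band
\begin{align}
    E\triangleq\{(i,j):1\le i\le j\le e,\ j-i<r\},\qquad |E|=re-\binom r2=D-d.
\end{align}
The functions $\Gamma_{ij}$ with $(i,j)\in E$ are algebraically independent. For $r=0$ there is nothing to prove. Otherwise, choose $\zeta$ so that any $r$ consecutive vectors are linearly independent. The Jacobian is block triangular, and the derivative of $(\Gamma_{ij})_{j-r<i\le j}$ with respect to $\zeta_j$ has the independent rows $\zeta_i$ for $j-r<i<j$, and $2\zeta_j$.

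Thus the monomials $\Gamma^\alpha$ with $\alpha$ supported in $E$ are linearly independent functions of $\zeta$. Given one such $\alpha$, some linear combination of point evaluations sends $\Gamma^\alpha$ to $1$ and all the others of the same degree to $0$. Applying it to~\eqref{eq:F}, we find that, for $u\in\cU^e$ and $\ell=\deg u-2|\alpha|$, the space $\cC_\ell(\cU)$ contains an element
\begin{align}
    C_\alpha(u)+\sum_{\alpha'\text{ not supported in }E}t_{\alpha'}\,C_{\alpha'}(u),\qquad t_{\alpha'}\in\R. \label{eq:isolated}
\end{align}

\emph{Step 2: the family.} Choose $E'\subseteq E$ with $|E'|=n'-1-s$. Label $n'-1$ of the coordinates of $\R^n$ as $z_{ij}$, for $(i,j)\in E'$, and $y_1,\dots,y_s$. Set
\begin{align}
    \varepsilon=\frac1{4(2e+s+1)},\qquad b=\lfloor(\varepsilon k)^{1/e}\rfloor,\qquad a=b^e,
\end{align}
so that $\varepsilon k/2\le a\le\varepsilon k$ for large $k$. For $i=1,\dots,e$, let
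\begin{align}
    B_i\triangleq b^{i-1}\{0,\dots,b-1\}^s+\big\{(ta,0,\dots,0):t=0,\dots,\lceil k/(2a)\rceil\big\}.
\end{align}
By expansion in base $b$, and because $e\ge2$, the sum $B_1+\dots+B_e$ contains every integer vector $\gamma$ with $0\le\gamma_1\le k$ and $0\le\gamma_2,\dots,\gamma_s<a$.

Let $w_i$ be the product of the $2a$-th powers of the variables $z$ whose index pair contains $i$, each variable being taken once. Define
\begin{align}
    \cU\triangleq\{w_i\,y^{\beta}:1\le i\le e,\ \beta\in B_i\}.
\end{align}
This family has at most $Cb^s\le Ck^{s/e}$ members. Each has degree at most $2ea+sa+k/2+a\le3k/4$.

\emph{Step 3: leading monomials.} Order monomials first by their total degree in $y$, then by their total degree in the off-diagonal variables $z_{ij}$, $i<j$, and then lexicographically. Take $u_i=w_iy^{\beta_i}$ with $\beta_i\in B_i$, and put $\gamma=\sum_i\beta_i$. Given $\mu\in\{0,\dots,a\}^{E'}$, let $\alpha$ be supported in $E'$, with $\alpha_{ii}=a-\mu_{ii}$ and $\alpha_{ij}=2a-\mu_{ij}$ for $i<j$. We claim that~\eqref{eq:isolated} has leading monomial $z^{2\mu}y^\gamma$.

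If $(i,j)\notin E$, then $u_i$ and $u_j$ share no variable $z$. (For $i=j$ this happens only when $m=1$, and then there are no such variables.) The operator $\nabla_{x_i}\cdot\nabla_{x_j}$ must therefore differentiate in $y$. So every term of every $C_{\alpha'}(u)$ in~\eqref{eq:isolated} has $y$-degree less than $|\gamma|$.

Consider now the terms of $C_\alpha(u)$ of $y$-degree $|\gamma|$. For $i<j$, the only variable $z$ shared by $u_i$ and $u_j$ is $z_{ij}$, so each operator $\nabla_{x_i}\cdot\nabla_{x_j}$ differentiates both factors in $z_{ij}$. The off-diagonal degree is then largest precisely when each Laplacian $\nabla_{x_i}\cdot\nabla_{x_i}$ differentiates in $z_{ii}$. This leaves a single monomial, with a positive coefficient. Its exponent is $4a-2\alpha_{ij}$ in $z_{ij}$ and $2a-2\alpha_{ii}$ in $z_{ii}$, which proves the claim.

\emph{Step 4: counting.} Fix $\ell\le k$. Choose the $n'-2$ integers $\mu_{ij}$ and $\gamma_2,\dots,\gamma_s$ freely in the interval $[0,\min\{a-1,\ell/(2n)\}]$. Then choose $\gamma_1\in[0,k]$ so that $2|\mu|+|\gamma|=\ell$. This gives at least $c(\ell+1)^{n'-2}$ elements of $\cC_\ell(\cU)$ with distinct leading monomials, so they are linearly independent. They involve only $n'-1<n$ of the coordinates, whereas a nonzero multiple of $|x|^2$ involves all $n$. Hence $\pi_\ell$ is injective on their span.
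\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
We start with an observation. Let $\cU$ be a family of at most $\nu_k(V_J)$ homogeneous polynomials of degree at most $3k/4$. Assign to each $u\in\cU$ its own index $j$, with $k_j\ge3k/4$ and $k_j\equiv\deg u\pmod2$. Set $p_j=|x|^{k_j-\deg u}u$, and set the other components to zero. By~\eqref{eq:padding} and Lemma~\ref{lem:wick}, the kernel of $A_k(p)$ is orthogonal to every $\cC_\ell(\cU)$. On the sphere, $\cC_\ell(\cU)\subseteq\cS_\ell\subseteq\cS_k$ when $\ell\le k$ and $\ell\equiv k\pmod 2$. Filtering $\cS_k$ by these subspaces $\cS_\ell$ gives
\begin{align}
    \rank A_k(p)\ \ge\sum_{\ell\le k,\ \ell\equiv k\ (\mathrm{mod}\ 2)}\dim\pi_\ell\,\cC_\ell(\cU). \label{eq:rank}
\end{align}
The entries of $A_k(p)$ are polynomial in $p$, so~\eqref{eq:rank} also holds for generic $p\in V_J$.

For part~(2), apply Lemma~\ref{lem:family} with $n'=\min\{n,D\}$, so that $s\le e$, and with $\lfloor\delta'k\rfloor$ in place of $k$. If $\delta'$ is small, the family has at most $\delta k$ members. Then~\eqref{eq:rank} gives rank at least $ck^{n'-1}$.

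For part~(1), apply the lemma with $n'=n$, so that $s/e=\tau$. The subspace $U_\ell=\pi_\ell\,\cC_\ell(\cU)$ satisfies $\dim U_\ell\ge\kappa\dim\cH_\ell$ for all $\ell\le k$, with $\kappa>0$ independent of $k$. Write $\Pi_U$ for the orthogonal projection onto $U$, and let $g$ be Haar-uniform in $\Or(n)$. The operator $\E\,\Pi_{gU_\ell}$ is symmetric and equivariant on $\cH_\ell$, so it is a scalar, and the scalar is at least $\kappa$. For any subspace $W\subseteq\cH_\ell$, it follows that
\begin{align}
    \E\big[\dim W-\dim\big(W\cap(gU_\ell)^\perp\big)\big]=\E\rank(\Pi_{gU_\ell}\Pi_W)\ge\E\tr(\Pi_W\Pi_{gU_\ell}\Pi_W)\ge\kappa\dim W.
\end{align}
Hence, for independent $g_1,\dots,g_t$, the expected codimension of $g_1U_\ell+\dots+g_tU_\ell$ in $\cH_\ell$ is at most $(1-\kappa)^t\dim\cH_\ell$. The sum of these bounds over $\ell\le k$ is less than $1$ for some $t\le C\log k$. So there is a choice of $g_1,\dots,g_t$ for which the family $\cU'=\bigcup_ig_i\cdot\cU$ satisfies $\pi_\ell\,\cC_\ell(\cU')=\cH_\ell$ for all $\ell\le k$. It has at most $C_0k^\tau\log k$ members, and~\eqref{eq:rank} applied to $\cU'$ gives $\rank A_k(p)=\dim\cS_k$.
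\end{proof}

\subsection{From linear recovery to global uniqueness}
\label{sec:global}

We will show that a false solution which can be continued past every choice of the next component produces a linear symmetry of the second and third moments. The following lemma identifies these symmetries.

In this subsection, polynomials are regarded as functions on the sphere. The \emph{degree} of a nonzero even polynomial $u$ is the least even $a$ with $u\in\cS_a$. Degrees add under multiplication, because $|x|^2$ is irreducible over $\R$ for $n\ge2$.

\begin{lem}
\label{lem:rigid}
Let $k$ be even, and let $B:\cS_k\to\cS_k$ be a linear map with $\int(Bv)^2=\int v^2$ and $\int(Bv)^3=\int v^3$ for all $v$. Suppose that, for some $u_0$, both $u_0$ and $Bu_0$ have degree at most $k/4$, and $Bu_0$ is not constant. Then there is $g\in\Or(n)$ such that $Bv=g\cdot v$ for all $v$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
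Let $u*v$ be the orthogonal projection of $uv$ onto $\cS_k$. By polarization, $B$ is orthogonal and preserves $\int uvw$, so $B(u*v)=Bu*Bv$. In particular, $B$ fixes the unit $1$.

We first show that $B$ preserves $\cS_2$. Define
\begin{align}
    N(u)\triangleq\{v\in\cS_k:\ \|u*v\|^2=\langle u*u,\,v*v\rangle\},
\end{align}
so that $BN(u)=N(Bu)$. If $u\ne0$ has degree at most $k/2$, then $u*u=u^2$ and $\langle u*u,v*v\rangle=\|uv\|^2$. Hence $N(u)=\{v:uv\in\cS_k\}=\cS_{k-\deg u}$. Comparing dimensions, we conclude:
\begin{align}
    \text{if }\deg u,\ \deg Bu\le k/2,\quad\text{then}\quad\deg Bu=\deg u\ \text{ and }\ B\cS_{k-\deg u}=\cS_{k-\deg u}. \label{eq:degree}
\end{align}
This applies to $u_0$, whose degree $a$ is thus at least $2$. It also applies to $u_0^2$, since $B(u_0^2)=(Bu_0)^2$. So $B$ preserves $\cS_{k-a}$ and $\cS_{k-2a}$. Next,
\begin{align}
    \cS_a=\{u\in\cS_k:\ u*\cS_{k-2a}\subseteq\cS_{k-a}\}.
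\end{align}
Indeed, if $\deg u>a$ and $v$ has degree $\min\{k-2a,k-\deg u\}$, then $uv$ lies in $\cS_k$ and has degree greater than $k-a$. Therefore $B$ preserves $\cS_a$, and by~\eqref{eq:degree} it preserves $\cS_2$.

Identify $u=x^\top Gx\in\cS_2$ with the symmetric matrix $G$. Up to positive constants, $\int u$, $\int u^2$ and $\int u^3$ equal
\begin{align}
    \tr G,\qquad(\tr G)^2+2\tr G^2,\qquad(\tr G)^3+6\tr G\tr G^2+8\tr G^3.
\end{align}
So $B$ preserves $\tr G^2$ and $\tr G^3$, and hence the Jordan product $G\circ G'=(GG'+G'G)/2$. It is classical that such a map is an orthogonal conjugation; we recall why. The diagonal matrix units $E_{ii}$ are sent to $n$ mutually orthogonal nonzero projections, so after a conjugation they are fixed. The matrix $F_{ij}=E_{ij}+E_{ji}$ spans the solutions of $E_{ii}\circ G=E_{jj}\circ G=G/2$, so it is sent to $\epsilon_{ij}F_{ij}$ with $\epsilon_{ij}=\pm1$. For distinct $i,j,l$, the identity $F_{ij}\circ F_{jl}=F_{il}/2$ gives $\epsilon_{ij}\epsilon_{jl}=\epsilon_{il}$. Conjugation by a diagonal sign matrix then removes the signs.

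After composing with an element of $\Or(n)$, we may thus assume that $B$ is the identity on $\cS_2$. Since $\cS_2$ generates $\cS_k$ under $*$, it is the identity on $\cS_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
Choose $j_0$ so that the hypothesis holds for all $j>j_0$, and so that some even $i_0\le j_0$ has $k_{i_0}\ge2$. For $j\ge j_0$, let $\Omega_j$ be the set of $p\in V_j$ such that $p_{i_0}$ is not constant on the sphere and $A_{k_i}(p_0,\dots,p_{i-1})$ is injective for $j_0<i\le j$. This set is nonempty and Zariski open. Consider the semialgebraic set of ambiguous pairs
\begin{align}
    Z_j\triangleq\{(p,q)\in\Omega_j\times V_j:\ \Phi_j(p)=\Phi_j(q),\ q\notin\Or(n)\cdot p\}.
\end{align}
We use the standard dimension theory of semialgebraic sets~\cite{bcr}, with $\dim\emptyset=-\infty$. Put $\delta_j=\dim Z_j-\dim V_j$, so that $\delta_{j_0}\le\dim V_{j_0}$. We will show that $\delta_j\le\delta_{j-1}$ for all $j>j_0$, and that $\delta_j\le\delta_{j-1}-1$ for infinitely many $j$. It follows that $\delta_J<0$ for all large $J$. The projection of $Z_J$ to its first factor then lies in a proper algebraic subset of $V_J$, which proves the proposition.

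\emph{Step 1: marching.} Let $p\in\Omega_j$ and $\Phi_j(p)=\Phi_j(q)$, and suppose that $q_i=g\cdot p_i$ for all $i\le j_0$ and some $g\in\Or(n)$. We claim that $q=g\cdot p$. By invariance we may take $g$ to be the identity. If $p$ and $q$ agree below an index $i>j_0$, then $A_{k_i}(p_0,\dots,p_{i-1})(p_i-q_i)=0$, and so $p_i=q_i$. This proves the claim. In particular, deleting the last components maps $Z_j$ into $Z_{j-1}$.

\emph{Step 2: the fibers.} Let $k=k_j$, and let $(p',q')\in Z_{j-1}$ be in the image of this map. Then $A_k(p')$ is injective; let $B$ be a left inverse of $A_k(p')$ composed with $A_k(q')$. A point of the fiber over $(p',q')$ is given by last components $(u,v)$ that satisfy $A_k(p')u=A_k(q')v$, and hence $u=Bv$. The fiber thus embeds in the algebraic set
\begin{align}
    X\triangleq\{v\in\cS_k:\ \Phi_j(p',Bv)=\Phi_j(q',v)\}.
\end{align}
Its dimension is at most $\dim\cS_k$, so $\delta_j\le\delta_{j-1}$. If $X\ne\cS_k$ for every such pair $(p',q')$, then $\delta_j\le\delta_{j-1}-1$.

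\emph{Step 3: the dimension drops.} Let $j$ be any of the infinitely many even indices with $k_j\ge4\max_{i\le j_0}k_i$, and suppose that $X=\cS_k$. Since $d\ge3$, identity~\eqref{eq:diagonal} gives, for all $v\in\cS_k$ and $i,i'\le j_0$,
\begin{align}
    \int(Bv)^2&=\int v^2, & \int(Bv)^3&=\int v^3,\\
    \int(Bv)\,p'_i&=\int v\,q'_i, & \int(Bv)\,p'_ip'_{i'}&=\int v\,q'_iq'_{i'}.
\end{align}
The first identity says that $B$ is orthogonal. The last two then give $Bq'_i=p'_i$ for even $i$, and $B(q'_iq'_{i'})=p'_ip'_{i'}$ for odd $i,i'$. Lemma~\ref{lem:rigid} applies with $u_0=q'_{i_0}$, so $B$ is the action of some $g\in\Or(n)$. Thus $g\cdot q'_i=p'_i$ for even $i\le j_0$, and
\begin{align}
    (g\cdot q'_i)(g\cdot q'_{i'})=p'_ip'_{i'}\qquad\text{for all odd }i,i'\le j_0.
\end{align}
These are identities between homogeneous polynomials of equal degree, so they hold in the integral domain $\R[x]$. They force $g\cdot q'_i=\epsilon p'_i$ for all odd $i\le j_0$, with a common sign $\epsilon$. Replacing $g$ by $\epsilon g$, we get $g\cdot q'_i=p'_i$ for all $i\le j_0$. By Step~1, $q'\in\Or(n)\cdot p'$, which contradicts $(p',q')\in Z_{j-1}$. Hence $X\ne\cS_k$, and $\delta_j\le\delta_{j-1}-1$.
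\end{proof}

\section{Discussion and outlook}

Two different thresholds govern tomographic moments. The condition $d\le m$ of~\cite{bbe} makes the $d$-th moment of every object visible through its projections. The condition $D(d,m)>n$ makes a generic object itself visible. When $d>m$, each additional moment order contributes only $m$ new variables, whereas without projection it contributes $d$. This difference is the statistical cost of projection. In cryo-EM the third moment has five variables and the volume has three, which explains why the loss of the non-coplanar triples does no harm.

Several questions remain. In the polynomial models, we have not decided the critical cases with $m\ge2$ and $n\ge7$, the first being $(n,m,d)=(7,2,4)$. There the numbers of equations and of unknowns have the same order of growth, and the logarithmic loss in Proposition~\ref{prop:linear} is too large. Our negative results concern finite resolution, and we make no claim that Corollary~\ref{cor:compact} fails when $D(d,m)<n$.

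The positive results hold only above a resolution that we have not tried to optimize, unlike the cryo-EM theorem of~\cite{provable}, which holds at every bandlimit under its shell condition. They are also only partly constructive. High-frequency components are found by solving linear systems, but the finitely many initial ones are identified by a dimension argument. An efficient method for this initial step, and bounds on the conditioning of the maps $A_k$, would turn the theorem into a reconstruction procedure. Finally, a non-uniform viewing distribution destroys the $\Or(m)$-invariance of the moments, which can then depend on up to $md$ variables. It would be interesting to know when these additional variables lower the minimal order.

\begin{thebibliography}{99}

\bibitem{abbe}
E.~Abbe, J.~M. Pereira, and A.~Singer.
\newblock Estimation in the group action channel.
\newblock In {\em IEEE International Symposium on Information Theory}, pages 561--565, 2018.

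\bibitem{assaad}
O.~J. Assaad.
\newblock Correlated {G}aussian moments determine polynomials up to orthogonal equivalence.
\newblock {\em arXiv:2608.14475}, 2026.

\bibitem{bbe}
A.~Balanov, T.~Bendory, and D.~Edidin.
\newblock Group-invariant moments under tomographic projections.
\newblock {\em arXiv:2604.08330}, 2026.

\bibitem{provable}
A.~Balanov, T.~Bendory, D.~Edidin, J.~Katz, S.~Kreymer, and N.~Sharon.
\newblock Provable method of moments for cryo-{EM}.
\newblock {\em arXiv:2610.17892}, 2026.

\bibitem{pmra}
A.~Balanov, J.~Katz, T.~Bendory, and D.~Edidin.
\newblock Projected multi-reference alignment.
\newblock {\em arXiv:2605.25533}, 2026.

\bibitem{bandeira}
A.~S. Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry, and A.~S. Wein.
\newblock Estimation under group actions: recovering orbits from invariants.
\newblock {\em Applied and Computational Harmonic Analysis}, 66:236--319, 2023.

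\bibitem{barnett}
A.~Barnett, L.~Greengard, A.~Pataki, and M.~Spivak.
\newblock Rapid solution of the cryo-{EM} reconstruction problem by frequency marching.
\newblock {\em SIAM Journal on Imaging Sciences}, 10(3):1170--1195, 2017.

\bibitem{basu}
S.~Basu and Y.~Bresler.
\newblock Uniqueness of tomography with unknown view angles.
\newblock {\em IEEE Transactions on Image Processing}, 9(6):1094--1106, 2000.

\bibitem{bekk}
T.~Bendory, D.~Edidin, J.~Katz, and S.~Kreymer.
\newblock Orbit recovery for spherical functions.
\newblock {\em arXiv:2508.02674}, version of July 2026.

\bibitem{bcr}
J.~Bochnak, M.~Coste, and M.-F. Roy.
\newblock {\em Real Algebraic Geometry}.
\newblock Springer, 1998.

\bibitem{cruickshank}
J.~Cruickshank, F.~Mohammadi, A.~Nixon, and S.~Tanigawa.
\newblock Identifiability of points and rigidity of hypergraphs under algebraic constraints.
\newblock {\em arXiv:2305.18990}, 2023.

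\bibitem{fan}
Z.~Fan, R.~R. Lederman, Y.~Sun, T.~Wang, and S.~Xu.
\newblock Maximum likelihood for high-noise group orbit estimation and single-particle cryo-{EM}.
\newblock {\em Annals of Statistics}, 52(1):52--77, 2024.

\bibitem{kam}
Z.~Kam.
\newblock The reconstruction of structure from electron micrographs of randomly oriented particles.
\newblock {\em Journal of Theoretical Biology}, 82(1):15--39, 1980.

\bibitem{liu}
A.~Liu and A.~Moitra.
\newblock Algorithms from invariants: smoothed analysis of orbit recovery over {SO}(3).
\newblock {\em arXiv:2106.02680}, 2021.

\bibitem{tanigawa}
S.~Tanigawa.
\newblock Sufficient conditions for the global rigidity of graphs.
\newblock {\em Journal of Combinatorial Theory, Series B}, 113:123--140, 2015.

\end{thebibliography}

\end{document}
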